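Claude

*Autonomous unpublished manuscript*

WORKING PAPER

# LIPSCHITZ SELECTION OF APPROXIMATE SOLUTIONS IN STOCHASTIC OPTIMIZATION

## FOREWORD

This paper studies rules which assign to every continuous convex function on a convex compact set one of its ε-minimizers, and which are Lipschitz in the uniform norm. For the unit ball of an $n$-dimensional normed space with an irreducible isometry group, the best Lipschitz constant has order $\sqrt n/\varepsilon$ times the volume ratio of the space. For an arbitrary $n$-dimensional convex compact set and norm, it is found up to a factor of order $\log^{3/2}(n+1)$. In infinite dimension such a rule need not exist: a compact ellipsoid in a Hilbert space admits one exactly when its semiaxes are square summable. The results are applied to the normalized convergence of decisions in convex stochastic optimization.

## CONTENTS

1. Introduction
2. Definition, a lower bound
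3. A smoothing approach
4. Best constants, the rate of convergence

References

## 1. Introduction

Ermoliev and Norkin [8] derive convergence rates for the statistical method of stochastic optimization from one principle: Lipschitz maps preserve normalized convergence. They apply it to the set of ε-optimal solutions of a convex problem. In any Banach space this set depends on the objective with Lipschitz constant $2D_X/\varepsilon$, where $D_X$ is the diameter of the feasible set $X$. But what one implements is a single decision. Can one point of the ε-optimal set be chosen in a Lipschitz way, and what is the best constant?

The best constant has the form $\Lambda(X)/\varepsilon$. We show that $\Lambda(X)$ is governed by the volume numbers $v_k(X)$ of Definition 2.2.

- If $X$ is the unit ball of an $n$-dimensional space $E$ with an irreducible isometry group, then $\Lambda(X)$ has order $\sqrt n\,\mathrm{vr}(E)$, where vr is the volume ratio. So has the best Lipschitz constant of a choice of one point from every convex compact subset of $E$ (Theorem 4.10, Corollary 4.11).
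- For any convex compact set in any Banach space, $v_k=O(1/k)$ is necessary for $\Lambda(X)<\infty$, and $v_k=O(k^{-\alpha})$ with some $\alpha>1$ is sufficient. In dimension $n$, $\Lambda(X)$ equals $\max_k kv_k$ up to a factor of order $\log^{3/2}(n+1)$ (Theorems 2.3, 4.13).
- For convex compact sets in $\ell_2$ invariant under changes of signs, $\Lambda(X)$ has the order of the $\ell_1$-radius of $X$ (Theorem 4.12).

For general sets we do not determine $\Lambda(X)$ up to a constant factor. Remark 4.14 shows that the orders of the volume numbers cannot do so.

## 2. Definition, a lower bound

Let $X$ be a nonempty convex compact subset of a real Banach space $E$ with unit ball $B_E$. Let $\mathrm{Conv}(X)$ be the set of continuous convex functions on $X$, with the uniform norm $\|\cdot\|_C$, and put
$$X^*_\varepsilon(F)=\{x\in X\mid F(x)\le \min F+\varepsilon\}.$$
Euclidean norms are denoted by $|\cdot|$. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $\asymp$ means equality up to such constants.

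**Definition 2.1.** An *ε-selection* is a map $S:\mathrm{Conv}(X)\to X$ such that $S(F)\in X^*_\varepsilon(F)$ for all $F$. We denote by $\Lambda(X)\in[0,\infty]$ the infimum of the Lipschitz constants of 1-selections.

The substitution $F\mapsto F/\varepsilon$ shows that the infimum for ε-selections is $\Lambda(X)/\varepsilon$.

By Theorem 3.11 of [8], for $F,G\in \mathrm{Conv}(X)$ the Hausdorff distance satisfies
$$\rho_H(X^*_\varepsilon(F),X^*_\varepsilon(G))\le 2D_X\|F-G\|_C/\varepsilon. \tag{1}$$
Thus a Lipschitz ε-selection can be obtained from a Lipschitz *selector*, that is, a choice of a point in every nonempty convex compact set.

In Euclidean $R^n$ the Steiner point is a selector with constant of order $\sqrt n$, and this order is optimal [14], [19]. For other norms, see [17] and [18]; the general upper bound known to us is $n$. For $\ell_p^n$, the order $n^{\max(1/2,\,1-1/p)}$ found below appears, up to a logarithm, in the related online problem of chasing nested bodies [4]. Selections for linear objectives on a simplex are studied in [7]. We know of no earlier sharp estimate of $\Lambda(X)$ for a general class of norms or feasible sets.

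**Definition 2.2.** For $u_1,\dots,u_k\in B_{E^*}$ write $qx=(u_1(x),\dots,u_k(x))$. The *volume numbers* of $X$ are
$$v_k(X)=\sup_q\,(\mathrm{vol}_k\, qX)^{1/k},$$
and we put $V(X)=\sup_k k\,v_k(X)$.

By the Loomis–Whitney inequality, $v_k$ does not increase with $k$. In a Hilbert space, Hadamard's inequality shows that the supremum may be taken over orthogonal projections of rank $k$. In that case these are the numbers used for Gaussian processes in [6], [11].

**Theorem 2.3.** Let $q$ be as above, let $Y\subset qX$ be a convex body in $R^k$, and let $P_i$ delete the $i$-th coordinate. Then, with $\mathrm{vol}_0=1$,
$$\sum_{i=1}^k\frac{\mathrm{vol}_kY}{\mathrm{vol}_{k-1}P_iY}\le16\,\Lambda(X). \tag{2}$$
Consequently $\Lambda(X)\ge V(X)/(16e)$.

*Proof.* Let $S$ be a 1-selection with Lipschitz constant $L>0$. For $a\in Y$ put
$$F_a(x)=\frac{\|qx-a\|_1}{2L},\qquad \phi(a)=qS(F_a).$$
Since $\min F_a=0$, we have $\|a-\phi(a)\|_1\le2L$.

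Changing $a_i$ by $t$ changes $F_a$ by at most $|t|/(2L)$, and hence $\phi_i(a)$ by at most $|t|/2$. So along a chord of $Y$ in direction $i$, the function $a_i-\phi_i(a)$ increases with slope at least $1/2$. Its absolute value therefore has integral at least $\ell_i^2/8$ over a chord of length $\ell_i$. By the Fubini theorem and the Cauchy–Schwarz inequality,
$$2L\,\mathrm{vol}\,Y\ge\frac18\sum_i\int_{P_iY}\ell_i^2\ge\frac18\sum_i\frac{(\mathrm{vol}\,Y)^2}{\mathrm{vol}\,P_iY}.$$
This gives (2). Taking $Y=qX$ whenever its volume is positive, we get $\mathrm{vol}_k\,qX\le(16\Lambda(X))^k/k!$ by induction on $k$. Finally, $k!\ge(k/e)^k$. ■

The next statement reduces upper bounds to finite dimension.

**Lemma 2.4.** The infimum in Definition 2.1 is attained if it is finite. If convex compact sets $X_1\subset X_2\subset\dots\subset X$ have dense union, then $\Lambda(X)\le\sup_m\Lambda(X_m)$.

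*Proof.* Suppose the supremum is finite. Take 1-selections $S_m$ on $X_m$ with constants at most $\Lambda(X_m)+1/m$. Let $S(F)$ be the limit of $S_m(F|_{X_m})$ along a fixed free ultrafilter; it exists because $X$ is compact. The Lipschitz inequality passes to the limit. So does 1-optimality, since $\min_{X_m}F\to\min_XF$. The case $X_m=X$ gives attainment. ■

For a finite-dimensional $X$ we may translate $X$ and replace $E$ by the span of $X-X$. By the Hahn–Banach theorem this does not change $v_k(X)$. We may therefore treat such a set, unless it is a point, as a convex body.

## 3. A smoothing approach

Let $X$ be a convex body in an $n$-dimensional space $E$. Put
$$K=(X-X)^\circ=\{p\in E^*\mid p(x-x')\le1\ \ \forall x,x'\in X\},$$
and restrict the marginal functional of [8] to linear perturbations:
$$\Phi_F(p)=\min_{x\in X}\,(F(x)+p(x)).$$
We shall average the minimizer over a random $p\in K$. This device is familiar from generalized Steiner points [5] and perturbed optimization [9]. The difficulty is to choose the distribution of $p$.

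Let $g$ be a bounded random vector. A square integrable random variable $W$ is a *score* of $g$ in direction $u$ if
$$\mathbf E\,\partial_u\varphi(g)=\mathbf E\,\varphi(g)W\quad\text{for all smooth }\varphi.$$
The *Fisher information* $I_g(u)$ is the infimum of $\mathbf EW^2$ over scores, and is $\infty$ if there are none. It depends only on the law of $g$, since $W$ may be replaced by $\mathbf E(W|g)$. The following properties are classical.

**Lemma 3.5.**

1) $\sqrt{I_g}$ is subadditive and absolutely homogeneous, and $I_{Tg}(Tu)\le I_g(u)$ for linear $T$.

2) For independent $g_l$, $\ I_{\sum g_l}(\sum u_l)\le\sum I_{g_l}(u_l)$.

3) $I_g(u)$ is convex in the law of $g$.

*Proof.* Statement 1) follows from linearity of the defining identity and the chain rule. Scores have mean zero, as $\varphi=1$ shows. For 2), add independent scores. For 3), use the score of the component drawn from the mixture. ■

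Define
$$\tau(X)=\inf_g\ \sup_{\|u\|\le1}\sqrt{I_g(u)},$$
where $g$ ranges over $K$-valued random vectors.

**Theorem 3.6.** $\Lambda(X)\le\tau(X)$.

*Proof.* Fix $\tau>\tau(X)$. There is a $K$-valued $g$ with a smooth density $\pi$ such that $I_g(u)\le\tau^2$ for $\|u\|\le1$. Indeed, replace a nearly optimal $g$ by $(1-\delta)g+\delta\eta$, where $\eta\in K$ is independent with a smooth density, and apply Lemma 3.5. By mollification, the score identity then holds for Lipschitz $\varphi$.

The function $\Phi_F$ is concave and Lipschitz, and every minimizer of $F+p$ is a supergradient at $p$. So for almost every $p$ there is a unique minimizer $x_F(p)=\nabla\Phi_F(p)$. Put
$$S(F)=\mathbf E\,x_F(g)=-\int\Phi_F(p)\nabla\pi(p)\,dp. \tag{3}$$
Since $g\in K$, we have $F(x_F(g))\le\min F+1$. By convexity $S$ is a 1-selection. Moreover $|\Phi_F-\Phi_G|\le\|F-G\|_C$, so for $\|u\|\le1$
$$|u(S(F)-S(G))|=|\mathbf E\,\partial_u(\Phi_F-\Phi_G)(g)|\le\tau\|F-G\|_C.\quad■$$

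To construct $g$ we use three published facts.

**A** (Brascamp and Lieb [3]). A Gaussian vector with identity covariance and any mean, conditioned to lie in a convex body, has covariance $\preceq \mathrm{Id}$.

**B** (Klartag and Lehec [10]). If $\xi$ is uniform on a convex body $K\subset R^n$, then $\det\mathrm{Cov}\,\xi\le C^n(\mathrm{vol}\,K)^2$.

**C** (Bourgain and Milman [2], Rogers and Shephard [15]). For a convex body $Y\subset R^k$, $\ \mathrm{vol}\,Y\cdot\mathrm{vol}\,(Y-Y)^\circ\ge(c/k)^k$.

A group of linear maps is called *irreducible* if it has no nontrivial invariant subspace.

**Theorem 3.7.** For every convex body $K\subset R^n$ there are a $K$-valued random vector $g$ and a positive definite matrix $\Sigma$ such that
$$I_g(u)\le\langle\Sigma^{-1}u,u\rangle\quad\forall u,\qquad \det\Sigma\ge c^n(\mathrm{vol}\,K)^2.$$
If $K$ is invariant under an irreducible group of orthogonal maps, then $\Sigma$ can be taken to be a multiple of Id.

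*Proof.* **Choice of coordinates.** Let $\xi$ be uniform on $K$ and let $Z$ be an independent standard Gaussian vector. For invertible $T$ put
$$J(T)=\mathrm{Ent}(T\xi+Z)-\tfrac12\log|\det T|,$$
where Ent is the differential entropy. The density of $T\xi+Z$ and its derivatives in $T$ have Gaussian decay, and the logarithm of the density grows at most quadratically, locally uniformly in $T$. Hence $J$ may be differentiated under the integral.

Let $t_i$ be the singular values of $T$. The set $TK$ lies in a box with sides proportional to $t_i$. So the density of $T\xi+Z$ satisfies
$$\frac{P\{Z\in y-TK\}}{\mathrm{vol}\,TK}\le C_K\prod_i\min(1,1/t_i),$$
where $C_K$ depends only on $K$. It follows that $J(T)\ge\frac12\sum_i|\log t_i|-\log C_K$. Thus $J$ attains its minimum at some $T$.

Compare $T$ with $T_0=(\mathrm{Cov}\,\xi)^{-1/2}$. Adding an independent vector increases entropy, and Gaussian vectors maximize entropy for a given covariance. Therefore
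$$\log\mathrm{vol}\,K+\tfrac12\log|\det T|\le J(T)\le J(T_0)\le\tfrac n2\log(4\pi e)+\tfrac14\log\det\mathrm{Cov}\,\xi.$$
By B,
$$|\det T|\ \mathrm{vol}\,K\le C^n. \tag{4}$$

**The optimality condition.** Put $\eta=T\xi$, $Y=\eta+Z$ and
$$a(y)=\mathbf E(\eta\mid Y=y)=\nabla\log\int_{TK}e^{\langle y,x\rangle-|x|^2/2}dx .$$
Then $a(y)\in TK$, and the Jacobian matrix of $a$ is $Q(y)=\mathrm{Cov}(\eta\mid Y=y)$. By A, $0\preceq Q\preceq \mathrm{Id}$.

The density $p$ of $Y$ satisfies $-\nabla\log p(y)=y-a(y)$. For every matrix $M$ we obtain the known formula [13]
$$\frac d{dt}\mathrm{Ent}(\eta+tM\eta+Z)\Big|_{t=0}=\mathbf E\langle Y-a(Y),M\eta\rangle=\mathbf E\langle\eta-a(Y),M\eta\rangle=\mathrm{tr}\,(M\,\mathbf EQ(Y)).$$
By minimality of $J$ this equals $\frac12\mathrm{tr}\,M$. Hence
$$\mathbf E\,Q(Y)=\tfrac12\,\mathrm{Id}. \tag{5}$$

In the invariant case, minimize $J$ over positive multiples of Id only. A symmetric matrix commuting with an irreducible group is scalar, so $T_0$ and $\mathbf EQ(Y)$ are scalar. Then (4) follows as before, and $M=\mathrm{Id}$ suffices for (5).

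**Construction of the vector.** Let $Y_j=\eta_j+Z_j$, $j\ge1$, be independent copies of $Y$. Put
$$g_0=\sum_{j\ge1}c_j\,a(Y_j),\qquad c_j=\tfrac14\left(\tfrac34\right)^{j-1}.$$
Since $\sum c_j=1$, we have $g_0\in TK$.

Each summand absorbs a part of a shift $u$ and passes the remainder to the next one. Precisely, define
$$u_1=u,\qquad u_{j+1}=(\mathrm{Id}-Q(Y_j))u_j .$$
The vector $u_j$ is independent of $(\eta_j,Z_j)$, and $(\mathrm{Id}-Q)^2\preceq \mathrm{Id}-Q$. So (5) gives $\mathbf E|u_{j+1}|^2\le\frac12\mathbf E|u_j|^2$. In particular $u=\sum_jQ(Y_j)u_j$ in $L^2$.

Gaussian integration by parts in $Z_j$ gives, for smooth $\varphi$,
$$\mathbf E\,\varphi(g_0)\langle Z_j,u_j\rangle=c_j\,\mathbf E\langle\nabla\varphi(g_0),Q(Y_j)u_j\rangle .$$
The terms of the series $W=\sum_jc_j^{-1}\langle Z_j,u_j\rangle$ are orthogonal, and
$$\mathbf EW^2\le16\sum_{j\ge1}(8/9)^{j-1}|u|^2=144|u|^2 .$$
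Dividing the integration by parts formulas by $c_j$ and summing, we see that $W$ is a score of $g_0$ in direction $u$. Take $g=T^{-1}g_0$ and $\Sigma=(144\,T^{\top}T)^{-1}$, and use (4). ■

**Remark 3.8.** Theorem 3.7 implies that every convex body has a linear image of volume 1 whose first Dirichlet eigenvalue is at most $Cn$. For symmetric bodies this is the spectral form of Naor's weak reverse isoperimetric conjecture [12]. It is proved there for $\ell_p^n$ balls, among others, and in general with a logarithmic loss. We know of no published proof of the general statement, but claim no priority for it. The choice of $T$ by an extremal problem is in the spirit of [1].

The theorem controls only a determinant. To control all directions, we apply it in successively halved dimensions, a standard scheme for volume estimates (compare [11]).

**Lemma 3.9.** Let $X$ be a convex body in Euclidean $R^n$, let $w_k$ be its volume numbers for the Euclidean norm, and let $K=(X-X)^\circ$. Put $N=\lfloor\log_2n\rfloor+1$, $n_1=n$, $n_{l+1}=\lfloor n_l/2\rfloor$ and $d_l=n_l-n_{l+1}$.

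There are mutually orthogonal projections $\Pi_1,\dots,\Pi_N$ of ranks $d_l$ with the following property. For any positive $\theta_l$ with sum 1, some $K$-valued $g$ satisfies
$$I_g(u)\le C\sum_l\theta_l^{-2}(d_lw_{d_l})^2\,|\Pi_lu|^2\qquad\forall u. \tag{6}$$

*Proof.* Let $H$ be a subspace of dimension $m\ge1$ and put $d=\lceil m/2\rceil$. Call a positive definite operator $\Sigma$ on $H$ admissible if some $K\cap H$-valued $g$ has $I_g(u)\le\langle\Sigma^{-1}u,u\rangle$ on $H$. Such operators exist by Theorem 3.7. They are bounded, because linear test functions give $\Sigma\preceq\mathbf E\,gg^\top$. Choose one whose determinant is at least half the supremum.

Let $H'$ be spanned by eigenvectors of its $d$ smallest eigenvalues. The set $K\cap H'$ is the polar, in $H'$, of the projection of $X-X$. Theorem 3.7 and C give a $K\cap H'$-valued $g'$, independent of $g$, and a corresponding operator $\Sigma'$ on $H'$ with
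$$\det\Sigma'\ge\big(c/(dw_d)\big)^{2d}.$$
Extend $\Sigma'$ by zero to $H$. For $u=(\Sigma+\Sigma')z$, Lemma 3.5 gives
$$I_{g+g'}(u)\le\langle\Sigma z,z\rangle+\langle\Sigma'z,z\rangle=\langle(\Sigma+\Sigma')^{-1}u,u\rangle .$$
So $(\Sigma+\Sigma')/4$ is admissible, with the vector $(g+g')/2$. By the choice of $\Sigma$,
$$\det(\Sigma|_{H'})\ge\tfrac12\,4^{-m}\det(\Sigma'|_{H'}).$$
Since $m\le2d$, the $d$-th smallest eigenvalue of $\Sigma$ is at least $c(dw_d)^{-2}$. Since $m-d+1\ge d$, so are the $d$ largest. Thus $I_g(u)\le C(dw_d)^2|u|^2$ on a $d$-dimensional subspace of $H$.

Start with $H=R^n$, pass to the orthogonal complement of the subspace found, and repeat. This gives projections $\Pi_l$ with sum Id and vectors $g_l$, which we take independent. By Lemma 3.5, $\sum\theta_lg_l$ satisfies (6). ■

## 4. Best constants, the rate of convergence

For an $n$-dimensional space $E$, let $\mathcal E$ be the ellipsoid of maximal volume in $B_E$. The volume ratio of $E$ is $\mathrm{vr}(E)=(\mathrm{vol}\,B_E/\mathrm{vol}\,\mathcal E)^{1/n}$.

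**Theorem 4.10.** Let $X$ be a convex body in an $n$-dimensional normed space $E$, and put
$$\kappa=\sqrt n\left(\frac{\mathrm{vol}\,X}{\mathrm{vol}\,\mathcal E}\right)^{1/n}.$$

1) $\Lambda(X)\ge c\kappa$.

2) $\Lambda(TX)\asymp\tau(TX)\asymp\kappa$ for some volume preserving linear map $T$.

3) If the linear isometries of $E$ which preserve $X$ form an irreducible group, then $\Lambda(X)\asymp\tau(X)\asymp\kappa$.

*Proof.* Choose coordinates in which $\mathcal E$ is the Euclidean unit ball. Then $\kappa\asymp n(\mathrm{vol}\,X)^{1/n}$, and $|u|\le1$ on $B_{E^*}$.

By John's theorem, $\mathrm{Id}=\sum\lambda_iu_iu_i^\top$ with $u_i\in B_{E^*}$, $\lambda_i>0$ and $\sum\lambda_i=n$. The Cauchy–Binet formula, with $J$ ranging over $n$-element sets of indices, gives
$$1=\sum_{J}\Big(\prod_{i\in J}\lambda_i\Big)\det(u_i)_{i\in J}^2\le\frac{n^n}{n!}\max_J\det(u_i)_{i\in J}^2 .$$
So $v_n(X)\ge e^{-1/2}(\mathrm{vol}\,X)^{1/n}$, and Theorem 2.3 proves 1).

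Apply Theorem 3.7 to $K=(X-X)^\circ$. By C, $\sigma=(\det\Sigma)^{1/(2n)}\ge c/\kappa$. Put $T=\Sigma^{1/2}/\sigma$. Then $\det T=1$, the vector $T^{-1}g$ lies in $(TX-TX)^\circ$, and $I_{T^{-1}g}(u)\le|u|^2/\sigma^2$. Hence $\tau(TX)\le C\kappa$. Together with 1) and Theorem 3.6, this proves 2).

In case 3) the isometries preserve $\mathcal E$, so they are orthogonal, and they preserve $K$. Then $\Sigma$ can be taken scalar, and $T=\mathrm{Id}$. ■

Let $\mathrm{Sel}(E)$ be the infimum of the Lipschitz constants of selectors on $E$, with respect to $\rho_H$.

**Corollary 4.11.** Every $n$-dimensional normed space satisfies
$$4\,\mathrm{Sel}(E)\ge\Lambda(B_E)\ge c\sqrt n\,\mathrm{vr}(E).$$
If its isometry group is irreducible, then
$$\mathrm{Sel}(E)\asymp\Lambda(B_E)\asymp\sqrt n\,\mathrm{vr}(E).$$

*Proof.* The lower bounds follow from (1) and Theorem 4.10. For the upper bound take $\tau>\tau(B_E)$ and $g$ as in the proof of Theorem 3.6, so that $\|g\|\le1/2$. To a convex compact set $A$ with support function $h_A$ assign the point $\mathbf E\nabla h_A(g)\in A$. Since $|h_A(g)-h_{A'}(g)|\le\rho_H(A,A')/2$, the score identity bounds the constant of this selector by $\tau/2$. Apply Theorem 4.10. ■

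Standard volume estimates give the following orders, with absolute constants. The simplex is centered and considered in its own hyperplane.

| Feasible set | Norm | Order of $\Lambda(X)$ |
|---|---|---|
| unit ball of $\ell_p^n$, $1\le p\le2$ | $\ell_p$ | $\sqrt n$ |
| unit ball of $\ell_p^n$, $2\le p\le\infty$ | $\ell_p$ | $n^{1-1/p}$ |
| probability simplex in $R^n$, $n\ge2$ | $\ell_1$ | $\sqrt n$ |
| $m\times m$ contractions | operator norm | $m^{3/2}$ |

We now allow infinite dimension, as Theorem 3.11 of [8] does.

**Theorem 4.12.** Let $X$ be a convex compact set in a Hilbert space.

1) $c\,\sup_kk\,v_k(X)\le\Lambda(X)\le C\sum_kv_k(X)$.

2) If $X\subset\ell_2$ is invariant under changes of signs of coordinates, and $R=\sup_{x\in X}\|x\|_1\le\infty$, then $R/8\le\Lambda(X)\le2\pi R$.

In particular, a compact ellipsoid with semiaxes $a_k$ has $\Lambda(X)\asymp(\sum a_k^2)^{1/2}$.

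*Proof.* The lower bound in 1) is Theorem 2.3. For the upper bound, Lemma 2.4 lets us assume that $X$ is a convex body. Taking $\theta_l$ proportional to $d_lv_{d_l}$ in (6) gives $\tau(X)\le C\sum_ld_lv_{d_l}$. Each of the $d_l$ integers $k\in(n_{l+1},n_l]$ has $\lceil k/2\rceil\le d_l$. By monotonicity,
$$\sum_ld_lv_{d_l}\le\sum_kv_{\lceil k/2\rceil}\le2\sum_kv_k .$$

In 2), for every $x\in X$ the set $X$ contains the box with sides $2|x_i|$. Applying (2) to finitely many nonzero sides gives $2\|x\|_1\le16\Lambda(X)$.

For the upper bound suppose $0<R<\infty$. By Lemma 2.4 we may consider finitely many coordinates, none vanishing identically on $X$. Put $b=1/(2R)$. Let $g$ have independent coordinates with density $b^{-1}\cos^2(\pi t/(2b))$ on $[-b,b]$. Then $g\in K$ and $I_g(u)\le(\pi/b)^2|u|^2$, so Theorem 3.6 applies.

For an ellipsoid, $R=(\sum a_k^2)^{1/2}$. ■

For an arbitrary norm we need one more published fact. A class $\mathcal F$ of functions *$t$-shatters* a finite set if there is a level function $h$ with the following property: for every subset, some $f\in\mathcal F$ is $\ge h+t$ on the subset and $\le h$ on its complement in the set. Let $d(t)$ be the largest size of a $t$-shattered set.

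**D** (Rudelson and Vershynin [16]). Suppose that $d(at)\le d(t)/2$ for some $a>1$ and all $t>0$. Then, for every finitely supported probability measure $\lambda$, a $t$-separated subset of $\mathcal F$ in $L^2(\lambda)$ has at most $\exp(C_a\,d(ct))$ elements.

**Theorem 4.13.** Let $X$ be a convex compact set in a Banach space.

1) If $\dim X=n$, then $cV(X)\le\Lambda(X)\le C\,V(X)\log^{3/2}(n+1)$.

2) If $v_k(X)\le Ak^{-\alpha}$ for all $k$ and some $\alpha>1$, then $\Lambda(X)\le C_\alpha A$, where $C_\alpha$ depends only on $\alpha$.

*Proof.* Only the upper bounds remain. We may assume that $X$ is a convex body and that $v_k\le Ak^{-\alpha}$ with $\alpha\ge1$. Case 1) is $\alpha=1$, $A=V(X)$.

**A Euclidean norm.** Take a finite set $U\subset B_{E^*}$ whose symmetric convex hull contains $\frac12B_{E^*}$. Let $M=\inf_g\max_{u\in U}I_g(u)$, over $K$-valued $g$. Then $\tau(X)^2\le4M$.

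By Lemma 3.5, the vectors $z\in R^U$ which dominate $(I_g(u))_{u\in U}$ for some $g$ form a convex set. Separate it from $\{z\mid\max z_u<M\}$, and average the resulting probability weights with the uniform ones. We get positive weights $\lambda_u$ with sum 1 such that
$$\sum_u\lambda_uI_g(u)\ge M/2\quad\text{for every }K\text{-valued }g. \tag{7}$$
Give $E$ the Euclidean norm $|x|^2=\sum\lambda_uu(x)^2$, and use it to identify $E^*$ with $E$. Then $\sum\lambda_uuu^\top=\mathrm{Id}$. Let $w_k$ be the volume numbers of $X$ for this norm.

**Its volume numbers.** Regard $X$ as a class of functions on $U$. Suppose it $t$-shatters $u_1,\dots,u_k$. Then $qX$ contains a cube of side $t$, because a convex compact set meeting every closed orthant at a point contains that point. Hence $t\le v_k$ and $k\le(A/t)^{1/\alpha}$.

To meet the hypothesis of D, enlarge the domain by disjoint sets $\Omega_k$ of sizes $k=1,2,\dots$. Add to the class all functions $Ak^{-\alpha}1_J$, $J\subset\Omega_k$, and extend every function by zero. On a shattered set some member of the class is nowhere zero, so the set lies in $U$ or in one $\Omega_k$. Thus the enlarged class has $d(t)=\lfloor(A/t)^{1/\alpha}\rfloor$, and D applies with $a=4^\alpha$.

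Taking $t=Ak^{-\alpha}$, we cover $X$ by $e^{C_\alpha k}$ Euclidean balls of radius $t$. Projecting onto a $k$-dimensional subspace gives
$$w_k\le C_\alpha A\,k^{-\alpha-1/2}.$$

**Conclusion.** Since $\sum_u\lambda_u|\Pi_lu|^2=d_l$, inequalities (6) and (7) give
$$M\le C_\alpha A^2\sum_l\theta_l^{-2}d_l^{\,2-2\alpha}.$$
With $\theta_l$ proportional to $d_l^{(2-2\alpha)/3}$, the sum equals $\big(\sum_ld_l^{(2-2\alpha)/3}\big)^3$. For $\alpha=1$ this is $N^3$. For $\alpha>1$ it is bounded independently of $n$, because $d_l\ge2^{N-l-1}$. ■

**Remark 4.14.** At the critical rate $v_k\asymp1/k$ both outcomes occur in $\ell_2$. Consider the compact sets
$$X_1=\{x\mid |x_i|\le1/i\ \ \forall i\},\qquad X_2=\Big\{x\ \Big|\ \sum_{l\ge0}2^l\max_{2^l\le i<2^{l+1}}|x_i|\le1\Big\}.$$
By Theorem 4.12, $\Lambda(X_1)=\infty$ and $\Lambda(X_2)\le2\pi$. Both sets contain $k$-dimensional cubes of side $1/k$, and $v_k(X_2)\le C/k$ by Theorem 2.3.

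For an orthogonal projection $\Pi$ of rank $k$, the volume formula for zonotopes, the Cauchy–Schwarz inequality and the Cauchy–Binet formula give
$$\mathrm{vol}\,\Pi X_1\le2^k\Big(\sum_{i_1<\dots<i_k}(i_1\cdots i_k)^{-2}\Big)^{1/2}=\frac{(2\pi)^k}{\sqrt{(2k+1)!}} .$$
So $v_k(X_1)\le C/k$ as well. In particular, on the Hilbert cube $X_1$ the Lipschitz multivalued map (1) has no Lipschitz selection. The first $n$ coordinates of $X_1$ show that a factor of order at least $\log n$ is needed in Theorem 4.13.

Finally, consider the problem of minimizing $F(x)=\mathbf Ef(x,\theta)$ over $X$, with $f(\cdot,\theta)$ and $F$ in $\mathrm{Conv}(X)$. Let $F_s$ be the mean of $s$ independent copies of $f(\cdot,\theta)$. Assume that
$$\sqrt s\,(F_s-F)\xrightarrow{D}h\quad\text{in }C(X), \tag{8}$$
with $h$ centered Gaussian. This holds under assumption C of [8]: $X$ is finite-dimensional, and the Lipschitz constant and one value of $f(\cdot,\theta)$ are square integrable. The principle of [8] now applies to individual decisions.

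**Theorem 4.15.** Assume (8). Let $S$ be a 1-selection with Lipschitz constant $L>0$; one may take $L=\Lambda(X)$ if $0<\Lambda(X)<\infty$. Put
$$x_s=S(F_s/\varepsilon)\in X^*_\varepsilon(F_s),\qquad x=S(F/\varepsilon)\in X^*_\varepsilon(F).$$

1) For all $t$,
$$\liminf_{s\to\infty}P\{\sqrt s\,\|x_s-x\|<t\}\ge P\{\|h\|_C<\varepsilon t/L\}.$$

2) If $X$ is a finite-dimensional convex body and $S$ is given by (3), then $\sqrt s\,(x_s-x)$ converges in distribution to a centered, possibly degenerate, Gaussian vector.

*Proof.* We have $\|x_s-x\|\le L\|F_s-F\|_C/\varepsilon$, so 1) follows from Theorem 2.5 of [8].

Formula (3) defines a Lipschitz map on all of $C(X)$. Let $G=F/\varepsilon$ and $y\in C(X)$. For almost every $p$ the minimizer $x_G(p)$ is unique, and then compactness gives
$$\frac{\Phi_{G+ty}(p)-\Phi_G(p)}t\longrightarrow y(x_G(p)),\qquad t\to0 .$$
These quotients are bounded by $\|y\|_C$. Hence $S$ has at $G$ the bounded linear directional derivative
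$$y\mapsto-\int y(x_G(p))\nabla\pi(p)\,dp.$$
Being Lipschitz, $S$ is Hadamard differentiable there, and the delta method proves 2). ■

Neither statement requires a unique minimizer of $F$ or a growth condition. The lower bounds of this paper concern the Lipschitz constant $L$; we do not claim that the distribution bound in 1) is optimal among all estimators.
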